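# The Sharp Boundedness Threshold of Two-Step Newton-Type Methods for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

Shi, Iqbal, Arif, and Khan solve $Ax-|x|=b$ by a generalized Newton predictor and a trapezoidal corrector, and they state that the iterates are bounded whenever $\|A^{-1}\|<1$. We show that boundedness holds for $\|A^{-1}\|\le\sqrt3/2$ and that no larger constant is valid in all dimensions. More generally, let the corrector use a quadrature rule with positive weights, with weight $w\in(0,1/2]$ at the predicted point. Then the threshold is $\sqrt{1-w}$, and we find the exact worst-case growth rate of the iterates between this threshold and one. Exponential divergence occurs from an open set of initial points, on systems that the predictor alone solves in two steps. We close with a divergent positive definite example of order three.

## 1. Introduction

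Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We study the absolute value equation

$$Ax-|x|=b,\tag{1}$$

where $|x|$ is taken componentwise; see [1] for a survey. All norms are 2-norms. If the singular values of $A$ exceed one, that is, if $\|A^{-1}\|<1$, then (1) has exactly one solution [2]. Under the same condition, Mangasarian's generalized Newton method is well defined and has bounded iterates [3]. It converges globally if $\|A^{-1}\|<1/3$ [4, 5], and it can cycle for norms slightly above $1/2$ [4]. Further results are in [6–8].

Shi et al. [9] added a three-point trapezoidal corrector to this method. They proved convergence for $\|A^{-1}\|<1/13$, stated in their Lemma 2 that the iterates are bounded for $\|A^{-1}\|<1$, and proposed correctors with more points as future work. Simpson, Gauss, and open Newton–Cotes correctors have since appeared [10–12]. For the proof of boundedness, [9] refers to the argument of [3]. However, a Newton iterate depends only on the signs of its predecessor, while a corrected iterate also depends on its size. We know of no earlier example of unbounded iterates for these methods with $\|A^{-1}\|<1$, and of no sharp condition that excludes them.

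In this paper, we find that condition for quadrature rules with positive weights. Only the weight $w$ of the predicted point matters. Let $0<w\le1/2$ and $\|A^{-1}\|\le\rho<1$, and put

$$R=R(\rho)=\sqrt{\frac{w}{1-w}}\;\frac{\rho}{\sqrt{1-\rho^2}}.\tag{2}$$

The iterates are bounded if $R<1$, that is, if $\rho<\sqrt{1-w}$. If $R>1$, then $R$ is the exact supremum of $\limsup_k\|x^k\|^{1/k}$ over all such systems, of all orders, and all initial points (Theorems 1 and 2). For $w<1/2$, the iterates are also bounded at the threshold, and the least order of a divergent system with $\|A^{-1}\|\le\sqrt{1-w}+\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

The method of [9] has $w=1/4$, so the boundedness statement of its Lemma 2 is false, and the best constant is $\sqrt3/2$. The convergence theorem of [9] does not use that lemma.

Our construction borrows from Griewank et al. [4] the idea of moving a sign pattern around a cycle of coordinates. Fitting a matrix to a prescribed trajectory is familiar from performance estimation [13].

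We write $S(x)=\operatorname{diag}(\operatorname{sign}(x))$, with $\operatorname{sign}(0)=0$. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones. Inequalities between vectors or matrices are entrywise.

## 2. The Method

Fix finitely many distinct nodes $s_j\in[0,1]$ and weights $\omega_j>0$ with sum one. Let $w$ be the weight of the node $1$, with $w=0$ if $1$ is not a node. **We assume throughout that $w\le1/2$.** This is automatic if the rule is exact for linear functions, since then $w\le\sum_j\omega_js_j=1/2$.

Let $H(x)=Ax-|x|-b$ and

$$Q(x,y)=\sum_j\omega_j\,S\big((1-s_j)x+s_jy\big).$$

The two-step method is

$$y^k=(A-S(x^k))^{-1}b,\qquad x^{k+1}=x^k-\big(A-Q(x^k,y^k)\big)^{-1}H(x^k).\tag{3}$$

The nodes $0,\frac12,1$ with weights $\frac14,\frac12,\frac14$ give the method of [9]. The generalized Newton method is $x^{k+1}=y^k$. With $Q_k=Q(x^k,y^k)$, the corrector reads

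$$(A-Q_k)x^{k+1}=(S(x^k)-Q_k)x^k+b.\tag{4}$$

For $0<\rho<1$, we use the abbreviations

$$\gamma=\frac1\rho,\quad h=\sqrt{\gamma^2-1},\quad \theta=2w,\quad q=1-2w,\quad \kappa=\frac{w}{1-w},\quad \tau=\frac{q}{1+q}.$$

Thus $R=\sqrt\kappa/h$. When $R\ge1$, we also put $t=\tau/R$, so that $0\le t<1/2$.

If $\|A^{-1}\|\le\rho$ and $\|Q\|\le1$, then $\|(A-Q)^{-1}\|\le1/(\gamma-1)$. Hence (3) is well defined, and $\|y^k\|\le\|b\|/(\gamma-1)$.

## 3. Boundedness Analysis

Let $\ell=\max\{s_j/(1-s_j):s_j<1\}$. If $|x_i|>\ell|y_i|$, or if $x_iy_i>0$, then $(1-s_j)x_i+s_jy_i$ has the sign of $x_i$ at every node $s_j<1$. In these cases,

$$Q(x,y)_{ii}=(1-w)\operatorname{sign}(x_i)+w\operatorname{sign}(y_i).\tag{5}$$

We call $T=(A-Q)^{-1}D$ *admissible* if $Q$ and $D$ are diagonal and each pair $(Q_{ii},D_{ii})$ has one of the forms

$$(a,0)\ \text{ with }|a|\le1,\qquad \pm(1-w,\,w),\qquad \pm(q,\,\theta).\tag{6}$$

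**Lemma 1.** *Let $\|A^{-1}\|\le\rho<1$. Then $x^{k+1}=T_kx^k+f^k$, where $T_k$ is admissible and $\|f^k\|\le C\|b\|$. The constant $C$ depends only on $\rho$ and the rule.*

*Proof.* Let $D_k$ agree with $S(x^k)-Q_k$ at the indices where $|x_i^k|>\ell|y_i^k|$, and let it vanish elsewhere. By (5), $T_k=(A-Q_k)^{-1}D_k$ is admissible. Also,

$$\|(S(x^k)-Q_k-D_k)x^k\|\le2\ell\|y^k\|.$$

By (4), we may take $C=(\gamma-1)^{-1}+2\ell(\gamma-1)^{-2}$. $\square$

**Lemma 2.** *Let $\|A^{-1}\|\le\rho<1$, and let $T$ be admissible. For every $x$,*

$$\|Tx\|^2\le R^2\Big(\|x\|^2-\frac12\sum_i\min\{|x_i|,\ |(Tx)_i-\tau x_i|\}^2\Big).\tag{7}$$

*Proof.* If $w=0$, then $T=0$. Let $w>0$, and put $z=Tx$ and $u=Az=Qz+Dx$. For $0\le a<1$, expansion gives

$$\big(az_i+(1-a)x_i\big)^2=z_i^2+\frac{1-a}{1+a}\,x_i^2-(1-a^2)\Big(z_i-\frac{a}{1+a}\,x_i\Big)^2.\tag{8}$$

In the first case of (6), $u_i^2\le z_i^2$. In the second, (8) with $a=1-w$ gives

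$$u_i^2\le z_i^2+\frac{w}{2-w}x_i^2\le z_i^2+\frac\kappa2x_i^2.$$

In the third, take $a=q$. Since $1-q^2=4w(1-w)\ge\kappa$, we get

$$u_i^2\le z_i^2+\kappa x_i^2-\kappa(z_i-\tau x_i)^2.$$

So in every case,

$$u_i^2\le z_i^2+\kappa x_i^2-\frac\kappa2\min\{|x_i|,|z_i-\tau x_i|\}^2.$$

Summing over $i$ and using $\|u\|^2\ge\gamma^2\|z\|^2$ gives (7). $\square$

The next lemma shows that, in a fixed dimension, the factor $R$ cannot be sustained over many steps.

**Lemma 3.** *Let $0<w<1/2$, $\|A^{-1}\|\le\rho<1$, and $R\ge1$. Every product of $n+1$ admissible matrices has norm at most*

$$R^{n+1}\Big(1-\frac{t^{2n-2}}{392\,n}\Big)^{1/2}.\tag{9}$$

*Proof.* Put $\eta=t^{n-1}/(14\sqrt n)$. Let $\|z^0\|=1$ and $z^{k+1}=T_kz^k/R$ for $0\le k\le n$, with $T_k$ admissible. Suppose that $\|z^{n+1}\|^2>1-\eta^2/2$.

By (7), the norms $\|z^k\|$ do not increase, so they lie in $[3/4,1]$. Since $R\ge1$, (7) also gives

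$$\min\{|z_i^k|,\ |z_i^{k+1}-tz_i^k|\}<\eta\qquad\text{for all }i\text{ and }0\le k\le n.\tag{10}$$

As $t<1/2$, we have $\|z^{k+1}-tz^k\|\ge1/4$. Choose $i=i_k$ with $|z_i^{k+1}-tz_i^k|\ge1/(4\sqrt n)>\eta$. By (10),

$$|z_{i_k}^k|<\eta,\qquad |z_{i_k}^{k+1}|\ge\frac1{4\sqrt n}-\frac\eta2.$$

Two of the indices $i_0,\dots,i_n$ coincide, say $i_k=i_{k'}=i$ with $k<k'$. Let $l$ be the first integer in $(k,k']$ with $|z_i^l|<\eta$. For $k<j<l$, (10) gives $|z_i^{j+1}|\ge t|z_i^j|-\eta$. Therefore

$$|z_i^l|\ge t^{l-k-1}|z_i^{k+1}|-\frac{\eta}{1-t}\ge\frac{t^{n-1}}{4\sqrt n}-\frac\eta2-2\eta=\eta,$$

a contradiction. Hence $\|z^{n+1}\|^2\le1-\eta^2/2$, which is (9). $\square$

**Theorem 1.** *Let $\|A^{-1}\|\le\rho<1$. For every $b$ and $x^0$, the iterates (3) satisfy*

$$\|x^{k+1}\|\le R\|x^k\|+C\|b\|.\tag{11}$$

*They are bounded if $\rho<\sqrt{1-w}$. If $0<w<1/2$, they are also bounded for $\rho=\sqrt{1-w}$, and for larger $\rho$ they can be unbounded only if*

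$$\log R\ge\frac{t^{2n-2}}{784\,n(n+1)}.\tag{12}$$

*Proof.* Lemmas 1 and 2 give (11), and hence boundedness for $R<1$.

Let $0<w<1/2$ and $R\ge1$, and denote the number (9) by $\chi$. By Lemmas 1–3, $\|x^{k+n+1}\|\le\chi\|x^k\|+C'$, with $C'$ independent of $k$. So the iterates are bounded if $\chi<1$, which includes the case $R=1$. If $\chi\ge1$, taking logarithms and using $\log(1-a)\le-a$ gives (12). $\square$

## 4. Divergence Analysis

In this section, $0<w\le1/2$. We show that the factor $R$ in (11) is best possible when $R>1$. The plan is to prescribe the signs of $x^k$ and $y^k$, which makes the iteration affine, and to build a system that produces these signs.

A *schedule* is a pair of $N$-periodic sequences $S_k,Y_k$ of diagonal matrices with diagonal entries $\pm1$. For a schedule and a matrix $B$ with $\|B\|<1$, put

$$Q_k=(1-w)S_k+wY_k,\qquad T_k=(I-BQ_k)^{-1}B(S_k-Q_k),\qquad \Pi(B)=T_{N-1}\cdots T_0.$$

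The matrix $B$ plays the role of $A^{-1}$, but it may be singular. The relation $X^{k+1}=T_kX^k$ is equivalent to

$$X^{k+1}=BU^k,\qquad\text{where } U^k=Q_kX^{k+1}+(S_k-Q_k)X^k.\tag{13}$$

An eigenvalue is *dominant* if it is positive, algebraically simple, and larger than the modulus of every other eigenvalue. If $\Pi(B)$ has a dominant eigenvalue $r^N$, with $r>0$ and real eigenvector $X^0$, we call the sequence $X^{k+1}=T_kX^k$ a *dominant orbit of rate $r$*.

**Lemma 4.** *Let $\|A^{-1}\|<1$. Suppose that, for some schedule, $B=A^{-1}$ has a dominant orbit of rate $r>1$ with*

$$S(X^k)=S_k,\qquad S\big((A-S_k)^{-1}b\big)=Y_k\qquad(0\le k<N).\tag{14}$$

*Then $\|x^k\|^{1/k}\to r$ for all $x^0$ in a nonempty open set.*

*Proof.* By dominance, $\|T_{k-1}\cdots T_j\|\le C_1r^{k-j}$ for all $j\le k$. The sequence $r^{-k}X^k$ is periodic, so $S_kX^k\ge cr^k\mathbf 1$ for some $c>0$. Define

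$$z^0=\Lambda(X^0+e),\qquad z^{k+1}=T_kz^k+(A-Q_k)^{-1}b.$$

Since $r>1$, we have $\|z^k-\Lambda X^k\|\le(C_1\Lambda\|e\|+C_2)r^k$, with $C_2$ independent of $\Lambda>0$, $e$, and $k$. If $\|e\|<c/(4C_1)$ and $\Lambda\ge4C_2/c$, it follows that

$$S_kz^k\ge\tfrac12c\Lambda r^k\mathbf 1\qquad\text{for all }k.$$

Fix $\Lambda$ so large that also $c\Lambda/2>\ell\max_k\|(A-S_k)^{-1}b\|$. If $x^k=z^k$, then $S(x^k)=S_k$, and (14) and (5) give $Q(x^k,y^k)=Q_k$. By (4), $x^{k+1}=z^{k+1}$. So the $z^k$ are the iterates from $z^0$, and their norms lie between two positive multiples of $r^k$. $\square$

We now remove the condition on the predictor in (14). This costs $N$ more unknowns and an arbitrarily small increase in norm.

**Lemma 5.** *Let $B\in\mathbb R^{d\times d}$ and $\|B\|<\rho<1$. Suppose that, for a schedule of period $N$, $B$ has a dominant orbit of rate $r>r_0>1$ such that*

$$S_kX^k\ge0\ \text{ for all }k,\qquad U^0,\dots,U^{N-1}\text{ are linearly independent}.\tag{15}$$

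*Then there is a system (1) of order $d+N$ with $\|A^{-1}\|<\rho$ such that:*

*(i) for all $x^0$ in a nonempty open set, the iterates (3) satisfy $\lim_k\|x^k\|^{1/k}>r_0$;*

*(ii) the generalized Newton method finds the solution in at most two steps from every initial point.*

*Proof.* *Step 1: the signs of the predictor.* Index the new coordinates by $k\in\mathbb Z_N$, and put

$$\hat S_k=\operatorname{diag}(S_k,\ I-2e_ke_k^T),\qquad \hat Y_k=\operatorname{diag}(Y_k,\ I),\qquad x^*=(0,\mathbf 1).$$

For $\|G\|<1$ and a diagonal $S$ with entries in $\{0,\pm1\}$, define

$$y(G,S)=x^*+(I-GS)^{-1}G(S-I)x^*.$$

If $G$ is invertible, $A=G^{-1}$, and $b=(A-I)x^*$, then $x^*$ solves (1) and $y(G,S)=(A-S)^{-1}b$.

Define $F\in\mathbb R^{d\times N}$ by $Fe_k=-\frac12(I-BS_k)Y_k\mathbf 1$. Fix $\varepsilon>0$ so small that

$$B_1=\begin{pmatrix}B&\varepsilon F\\0&0\end{pmatrix}$$

has norm less than $\rho$. The last $N$ entries of $y(B_1,S)$ equal one for every $S$. Since $(\hat S_k-I)x^*=(0,-2e_k)$, we also have $y(B_1,\hat S_k)=(\varepsilon Y_k\mathbf 1,\mathbf 1)$. For the extended schedule, $\Pi(B_1)$ is block triangular with diagonal blocks $\Pi(B)$ and $0$.

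There are finitely many matrices $S$. By continuity, every $G$ in some open neighborhood $\mathcal O$ of $B_1$ has these properties:

- (a) $\|G\|<\rho$;
- (b) the last $N$ entries of $y(G,S)$ are positive for every $S$;
- (c) $S(y(G,\hat S_k))=\hat Y_k$ for every $k$;
- (d) $\Pi(G)$ has a dominant eigenvalue larger than $r_0^N$, and all its other eigenvalues have modulus less than $r^N$.

*Step 2: the signs of the orbit.* Put

$$X_\delta^k=(X^k,0)+\delta r^k\hat S_k\mathbf 1.$$

Then $X_\delta^N=r^NX_\delta^0$, and $S(X_\delta^k)=\hat S_k$ for $\delta>0$. Define $U_\delta^k$ from these vectors as in (13), using the extended schedule. Let $\mathcal U_\delta$ and $\mathcal X_\delta$ have the columns $U_\delta^k$ and $X_\delta^{k+1}$, respectively, for $0\le k<N$.

We have $B_1\mathcal U_0=\mathcal X_0$, and $\mathcal U_0$ has full column rank by (15). Hence

$$B_2=B_1+(\mathcal X_\delta-B_1\mathcal U_\delta)(\mathcal U_\delta^T\mathcal U_\delta)^{-1}\mathcal U_\delta^T$$

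is defined for small $\delta$ and tends to $B_1$ as $\delta\to0$. Fix $\delta>0$ with $B_2\in\mathcal O$. Since $B_2\mathcal U_\delta=\mathcal X_\delta$, (13) and (d) show that $X_\delta^k$ is a dominant orbit of $B_2$.

*Step 3: invertibility.* An eigenvector of a simple eigenvalue can be chosen to depend continuously on the matrix. So there is an invertible $G\in\mathcal O$, close to $B_2$, with a dominant orbit whose sign matrices are $\hat S_k$. Take $A=G^{-1}$ and $b=(A-I)x^*$.

Lemma 4, with (c) and (d), gives (i). By (b), the sign matrix $S$ of any first Newton iterate satisfies $(S-I)x^*=0$. The second Newton iterate is therefore $y(G,S)=x^*$, which gives (ii). $\square$

It remains to find an orbit that nearly attains the factor $R$. Inequality (7) suggests its shape: each coordinate should jump away from zero and then be multiplied by about $\tau$ at every step.

**Lemma 6.** *Let $\sqrt{1-w}<\rho<1$ and $m\ge1$, with $m=1$ if $w=1/2$. Put $N=m+2$. There are a matrix $B$ of order $2N$ with $\|B\|=\rho$ and a schedule of period $N$ with a dominant orbit that satisfies (15) and has rate*

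$$r\ge\frac{R}{1+t^{m+1}}.$$

*Proof.* *Step 1: the matrix and the schedule.* Write vectors as $x=(x_j)_{j\in\mathbb Z_N}$, with blocks $x_j\in\mathbb R^2$. Let $J=\operatorname{diag}(1,-1)$ and

$$\alpha=(\sqrt{1-w},\sqrt w)^T,\qquad \beta=J\alpha,\qquad \phi=(\sqrt w,\sqrt{1-w})^T.$$

These are unit vectors with $\beta^T\phi=0$ and $\beta^T\alpha=q$. The number $g=h\phi^T\alpha=2h\sqrt{w(1-w)}$ satisfies

$$g=\theta/R,\qquad g^2=h^2(1-q^2),\qquad qg=t(1-q^2),\qquad qgt=q^2h^2.\tag{16}$$

Define

$$(Bu)_j=\gamma^{-2}\big(\beta^Tu_j+h\,\phi^Tu_{j+1}\big)\,\alpha.$$

The $N$ linear forms in parentheses are mutually orthogonal and have norm $\gamma$. Hence $\|B\|=1/\gamma=\rho$.

The blocks of $S_0$ and $Y_0$, and the resulting blocks of $Q_0$, are as follows.

| Block | $S_0$ | $Y_0$ | $Q_0$ |
|---|---|---|---|
| $0\le j<m$ | $I$ | $-I$ | $qI$ |
| $j=m$ | $I$ | $I$ | $I$ |
| $j=m+1\equiv-1$ | $J$ | $J$ | $J$ |

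Let $(Zx)_j=x_{j-1}$, and put $S_k=Z^{-k}S_0Z^k$ and $Y_k=Z^{-k}Y_0Z^k$. Since $Z$ commutes with $B$, we have $T_k=Z^{-k}T_0Z^k$ and $\Pi(B)=(ZT_0)^N$.

*Step 2: reduction to a nonnegative matrix.* The range of $ZT_0$ lies in the space of vectors with blocks $x_j=\xi_j\alpha$. For such an $x$, write $(T_0x)_j=\zeta_j\alpha$. The vector $u=Q_0T_0x+(S_0-Q_0)x$ has the blocks

$$u_j=p_j\alpha\quad(0\le j<m),\qquad u_m=\zeta_m\alpha,\qquad u_{-1}=\zeta_{-1}\beta,\tag{17}$$

where $p_j=q\zeta_j+\theta\xi_j$. Block $m$ of the equation $T_0x=Bu$ reads $\gamma^2\zeta_m=q\zeta_m$, so $\zeta_m=0$. With the convention $p_m=0$, the other blocks give

$$\zeta_{-1}=\frac{g\,p_0}{h^2},\qquad \zeta_j=\frac{q\,p_j+g\,p_{j+1}}{\gamma^2}\quad(0\le j<m).\tag{18}$$

Using (18), define nonnegative $m\times m$ matrices $K$ and $L$ by

$$(Kp)_j=q\zeta_j,\qquad (Lp)_j=\zeta_{j-1}\qquad(0\le j<m).$$

The matrix $K$ is triangular with diagonal entries $q^2/\gamma^2<1$, so $(I-K)^{-1}\ge I+K$. For $\xi=(\xi_0,\dots,\xi_{m-1})^T$, we have $p=Kp+\theta\xi$. Thus $ZT_0x$ does not depend on $\xi_m$ or $\xi_{m+1}$, and its first $m$ coefficients are $W\xi$, where

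$$W=\theta L(I-K)^{-1}.$$

So the eigenvalues of $ZT_0$, with multiplicities, are those of $W$ together with zeros.

The matrix $W\ge\theta L(I+K)$ has a positive diagonal. If $m>1$, then $q>0$, and its subdiagonal and superdiagonal are positive too. Hence $W$ is primitive. By the Perron–Frobenius theorem, it has a dominant eigenvalue $r$ with a positive eigenvector $\xi$. This extends to an eigenvector $X^0$ of $ZT_0$, with

$$\xi_m=\zeta_{m-1}/r\ge0,\qquad \xi_{m+1}=\zeta_m/r=0.$$

The resulting orbit is $X^k=r^kZ^{-k}X^0$, so $S_kX^k\ge0$. Also, $U^k=r^kZ^{-k}U^0$. By (17) and $\zeta_{-1}>0$, exactly one block of $U^k$ is not a multiple of $\alpha$, namely block $-1-k$. Hence $U^0,\dots,U^{N-1}$ are linearly independent, and (15) holds.

*Step 3: the rate.* If $w=1/2$, then $q=0$ and $m=1$, and (16) gives $r=\theta g/h^2=R$.

Let $w<1/2$, and take the positive test vector $p_j=t^j-t^m$, $0\le j<m$. This formula agrees with $p_m=0$. By (16) and the Cauchy–Schwarz inequality,

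$$qg/t+q^2+g^2+qgt=\gamma^2,\qquad (q+g)^2\le\gamma^2.$$

Therefore, for $1\le j<m$,

$$(Kp+gLp)_j=\frac{qg\,p_{j-1}+(q^2+g^2)p_j+qg\,p_{j+1}}{\gamma^2}=t^j-\frac{(q+g)^2}{\gamma^2}\,t^m\ge p_j.$$

For $j=0$, we have $p_1=tp_0-t^m(1-t)$, $1-t\le p_0$, and $g(Lp)_0=(1-q^2)p_0$. So (16) gives

$$(Kp+gLp)_0=p_0-\frac{(1-q^2)t^{m+1}(1-t)}{\gamma^2}\ge p_0-t^{m+1}g(Lp)_0.$$

Hence $(I-K)p\le(1+t^{m+1})gLp$. Multiplying by $(I-K)^{-1}\ge0$ and using $g=\theta/R$, we get

$$\theta(I-K)^{-1}L\,p\ge\frac{R}{1+t^{m+1}}\,p.$$

The matrix on the left is nonnegative and similar to $W$. Its spectral radius $r$ is therefore at least $R/(1+t^{m+1})$. $\square$

We can now prove the main result.

**Theorem 2.** *Let $0<w\le1/2$, $\sqrt{1-w}<\rho<1$, and $1<r_0<R(\rho)$. There is a system (1) with $\|A^{-1}\|<\rho$ such that:*

*(i) for all $x^0$ in a nonempty open set, the iterates (3) satisfy $\lim_k\|x^k\|^{1/k}>r_0$;*

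*(ii) the generalized Newton method finds the solution in at most two steps from every initial point.*

*Its order can be taken to be $3m+6$, where $m$ is the least positive integer with $R/(1+t^{m+1})>r_0$. Consequently,*

$$\sup\Big\{\limsup_{k\to\infty}\|x^k\|^{1/k}\ :\ n\ge1,\ \|A^{-1}\|\le\rho,\ b,x^0\in\mathbb R^n\Big\}=R(\rho).\tag{19}$$

*Proof.* The integer $m$ exists because $t<1/2$, and $m=1$ if $w=1/2$. The inequality $R/(1+t^{m+1})>r_0$ remains true when $\rho$ is replaced by a slightly smaller $\rho'>\sqrt{1-w}$. Apply Lemma 6 with $\rho'$, and then Lemma 5. This gives a system of order $3N=3m+6$ with (i) and (ii). Letting $r_0\to R$ gives the lower bound in (19), and (11) gives the upper bound. $\square$

**Corollary 1.** *Let $0<w<1/2$ and $0<\rho<1$. The iterates (3) are bounded for all systems with $\|A^{-1}\|\le\rho$ and all initial points if and only if $\rho\le\sqrt{1-w}$.*

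*Moreover, let $n(\varepsilon)$ be the least order of a system with $\|A^{-1}\|\le\sqrt{1-w}+\varepsilon$ on which the iterates can be unbounded. As $\varepsilon\downarrow0$,*

$$\Big(\frac12-o(1)\Big)\frac{\log(1/\varepsilon)}{\log(1/\tau)}\le n(\varepsilon)\le\big(3+o(1)\big)\frac{\log(1/\varepsilon)}{\log(1/\tau)}.$$

*Proof.* The first statement follows from Theorems 1 and 2. For $\rho=\sqrt{1-w}+\varepsilon$, the quotient $(R-1)/\varepsilon$ has a positive limit, and $t\to\tau$. Theorem 2 gives $n(\varepsilon)\le3m+6$ whenever $t^{m+1}<R-1$, which is the upper bound. By (12), $n=n(\varepsilon)$ satisfies

$$(2n-2)\log(1/t)+\log\big(784\,n(n+1)\big)\ge\log(1/\varepsilon)-O(1).$$

By the upper bound, the second term is $O(\log\log(1/\varepsilon))$. The lower bound follows. $\square$

Neither symmetry of $A$ nor the usual initial point $x^0=0$ improves the threshold for the method of [9].

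**Corollary 2.** *Let $w$, $\rho$, and $r_0$ be as in Theorem 2, and suppose that $0$ is a node. There is a system (1) with $A=A^T$ and $\|A^{-1}\|<\rho$ whose iterates from $x^0=0$ satisfy $\lim_k\|x^k\|^{1/k}>r_0$.*

*Proof.* Write the system of Theorem 2 as $x=G|x|+c$, and let $\bar x$ lie in the open set of (i). In this form, the method is

$$y^k=GS(x^k)y^k+c,\qquad x^{k+1}=G\big(Q_kx^{k+1}+(S(x^k)-Q_k)x^k\big)+c.$$

Add two scalar unknowns $z_\pm$. With $\sigma_\pm=\pm1/2$ and $\Lambda>0$, consider

$$x=G|x|+c+\sum_\pm\Big(\frac{|z_\pm|}{\Lambda}-1\Big)v_\pm,\qquad z_\pm=\sigma_\pm|z_\pm|+(1-\sigma_\pm)\Lambda,$$

where $v_++v_-=c-\mathbf 1$. Starting from zero, the first predictor is the constant term of this system, which is positive. So $Q_0=\mu I$, where $\mu\in(0,1)$ is the total weight of the nonzero nodes. The first corrector gives $z_\pm^1>0$ and

$$(I-\mu G)x^1=\mathbf 1+\frac{\mu}{2-\mu}\,v_++\frac{3\mu}{2+\mu}\,v_-.$$

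The two coefficients differ, so we can choose $v_\pm$, independently of $\Lambda$, to make $x^1=\bar x$.

Whenever $z_\pm^k>0$, both the predictor and the corrector return the value $\Lambda$ in these coordinates, and the added terms vanish. Thus $x^1,x^2,\dots$ are the original iterates from $\bar x$. The enlarged matrix is block triangular and invertible, and its norm tends to $\max\{\|G\|,1/2\}<\rho$ as $\Lambda\to\infty$.

Fix a large $\Lambda$, write the enlarged system in the form (1), and put

$$\hat A=\frac12\begin{pmatrix}A+A^T&A^T-A\\A-A^T&-A-A^T\end{pmatrix},\qquad \hat b=(b,b).$$

This matrix is symmetric. It maps $(x,-x)$ to $(Ax,Ax)$ and $(x,x)$ to $(A^Tx,-A^Tx)$, so $\|\hat A^{-1}\|=\|A^{-1}\|$. Since the sign function is odd, substitution in (3) shows that its iterates from zero are $(x^k,-x^k)$, where $x^k$ are those of the enlarged system. $\square$

## 5. Numerical Results

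Table 1 lists the threshold for several correctors. All values in this section come from closed formulas.

TABLE 1: Boundedness thresholds for $\|A^{-1}\|$.

| Corrector | $w$ | Threshold $\sqrt{1-w}$ |
|---|---|---|
| Trapezoidal, two points | $1/2$ | $0.7071$ |
| Trapezoidal, three points [9] | $1/4$ | $0.8660$ |
| Simpson | $1/6$ | $0.9129$ |
| Boole | $7/90$ | $0.9603$ |
| Trapezoidal, $p$ equal panels | $1/(2p)$ | $\sqrt{1-1/(2p)}$ |
| Gauss–Legendre | $0$ | $1$ |

*Example 1.* For the method of [9] and $\rho=0.9$, we have $R\approx1.192$ and $R/(1+t^2)\approx1.106$. By Theorem 2, a system of order nine with $\|A^{-1}\|<0.9$ has iterates with growth rate above $1.1$. For $\rho=0.87$, order fifteen suffices for exponential divergence.

*Example 2.* For every rule with $0<w\le1/2$, the method diverges on a symmetric system of order three whose eigenvalues all exceed one. For $\nu>0$, let $A=I+M$, where

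$$M=\begin{pmatrix}1&-1&1\\-1&1+\nu^2&\nu-1\\1&\nu-1&3\end{pmatrix},\qquad b=\begin{pmatrix}2\\\nu-2\\4\end{pmatrix}.$$

The matrix $M$ is positive definite, since

$$x^TMx=(x_1-x_2+x_3)^2+(\nu x_2+x_3)^2+x_3^2.$$

The solution is $x^*=(1,0,1)^T$. Put

$$u=(-1-\nu,\ -1,\ \nu)^T,\qquad v=(8+2\nu+2\nu^2,\ 2+\nu,\ -2-\nu-\nu^2)^T.$$

For every $a\ge0$, multiplication gives

$$(M+ae_3e_3^T)u=(1+a)\nu\,e_3,\qquad (M+ae_1e_1^T+2e_2e_2^T)v=(4+\nu^2+av_1)e_1.\tag{20}$$

Take the schedule of period two given by

$$S_0=\operatorname{diag}(1,1,-1),\quad Y_0=I,\quad S_1=\operatorname{diag}(-1,-1,1),\quad Y_1=\operatorname{diag}(1,-1,1).$$

By (20) with $a=2$, the two predictors are

$$x^*-\frac{2u}{3\nu}\qquad\text{and}\qquad x^*-\frac{2v}{4+\nu^2+2v_1}.$$

Their sign matrices are $Y_0$ and $Y_1$. By (20) with $a=1+q$,

$$T_0=-\frac{\theta\,ue_3^T}{(2+q)\nu},\qquad T_1=-\frac{\theta\,ve_1^T}{4+\nu^2+(1+q)v_1}.$$

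Now $S(v)=S_0$, $S(u)=S_1$, and $T_0v$ is a positive multiple of $u$. The rank-one matrix $T_1T_0$ has the eigenvector $v$, with eigenvalue

$$\lambda=\frac{\theta^2(1+\nu)(2+\nu+\nu^2)}{(2+q)\,\nu\,\big(4+\nu^2+(1+q)v_1\big)}.$$

This tends to infinity as $\nu\to0$. For small $\nu$, Lemma 4 gives exponential divergence from an open set.

In particular, take the method of [9] and $\nu=0.01$:

$$A=\begin{pmatrix}2&-1&1\\-1&2.0001&-0.99\\1&-0.99&4\end{pmatrix},\qquad b=\begin{pmatrix}2\\-1.99\\4\end{pmatrix},\qquad x^0=\begin{pmatrix}1\\1\\-20\end{pmatrix}.$$

Write $a_j=-x_3^{2j}$. If $S(x^{2j})=S_0$ and $a_j\ge20$, then (4), (5), and (20) give exactly

$$x^{2j+1}=x^*+20(a_j-3)\,u,\qquad x^{2j+2}=x^*+\frac{20.2\,a_j-64.6}{32.0608}\,v.$$

Hence $S(x^{2j+2})=S_0$, and

$$a_{j+1}=\frac{40.60402\,a_j-161.91326}{32.0608}>a_j.$$

By induction, $a_j=a_*+\lambda^j(20-a_*)$, where $\lambda\approx1.2665$ and $a_*\approx18.952$. After 200 iterations, the third component is about $-1.9\times10^{10}$.

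## 6. Conclusion

For a corrector with positive weights and endpoint weight $0<w\le1/2$, the dimension-free boundedness threshold is $\sqrt{1-w}$. Between this threshold and one, the worst-case growth rate is given by (2). Adding points to the corrector, as proposed in [9], affects these quantities only through $w$. Among the rules considered here, boundedness for all $\|A^{-1}\|<1$ holds exactly when the predicted point is not a node.

Bounded iterates need not converge, and we have not determined the best constant for convergence. We also leave open the boundary case $w=1/2$, $\|A^{-1}\|=1/\sqrt2$, the threshold for positive definite matrices, and rules with negative weights.
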